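# Counting the Blocks of Action-Dependent State Space Partitions in Planar and Minor-Free Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract—**Action-dependent partitioning merges states from which every subgoal option has nearly the same discounted probability of success. This paper asks how many blocks such a partition needs. For $k$ subgoals the answer is in general exponential in $k$. We prove that if the transition graph has no $K_{h,t}$ minor and the options are optimal, then $Ck^{4h-2}$ blocks suffice, where $C$ depends only on $h$, $t$ and the tolerance $\delta$. The exponent does not depend on $\delta$, and the number of states, the transition probabilities and the discount factor are unrestricted. Earlier polynomial bounds concern deterministic domains and rest on the VC dimension of shortest path distances. We show that the corresponding dimension is unbounded in planar stochastic domains, and that $C$ must be exponential in a power of $1/\delta$.

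**Index Terms—**Reinforcement Learning, Markov Decision Process, State Abstraction, Graph Minors.

## I. INTRODUCTION

Hierarchical reinforcement learning shortens a decision problem by introducing extended actions, and shrinks it by merging states. The two steps interact. An agent restricted to a few extended actions has no reason to distinguish states on which those actions behave alike.

Asadi and Huber [1] build a learning method on this observation. Their agent discovers subgoals, learns an option for each, and partitions the state space so that the model of every option is nearly constant on each block. Later tasks are learned on the blocks. In one experiment this replaces 2900 states by an average of 63 blocks.

The benefit depends on the number of blocks, which [1] does not bound. One option divides the states into at most $\lceil 1/\delta\rceil$ classes, so $k$ options give at most $\lceil 1/\delta\rceil^k$ blocks. If growth of this kind occurred in navigation domains, an agent that kept discovering subgoals would soon lose its abstraction.

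This paper shows that polynomially many blocks are enough in such domains. Every planar Markov decision process has a stable partition with $O_\delta(k^{10})$ blocks, and every other excluded minor gives a similar bound (Theorem 5). Conversely, a subgraph-closed class of graphs that excludes no minor can require $2^k$ blocks (Theorem 7).

## II. MARKOV DECISION PROCESS

Consider a finite Markov decision process (MDP) with state set $S$, transition probabilities $P(s'|s,a)$ and discount factor $0<\gamma<1$. Its *transition graph* $G$ is the undirected graph on $S$ that joins two distinct states if some action can lead from one to the other. A graph is a *minor* of $G$ if it arises from a subgraph of $G$ by contracting edges. Planar graphs have no $K_{3,3}$ minor.

For a state $g$, let $\tau_g$ be the first time at which $g$ is visited, and put $V_g(s)=\max_\pi E^\pi_s[\gamma^{\tau_g}]$. Then $0\le V_g\le1$, $V_g(g)=1$, and

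$$V_g(s)\ \ge\ \gamma\sum_{s'}P(s'|s,a)V_g(s')\tag{1}$$

for all $s$ and $a$. An optimal stationary policy $\pi_g$ gives equality at every $s\ne g$.

Let $\Gamma\subseteq S$ be a set of $k\ge1$ subgoals. The option $o_g$ follows $\pi_g$ until it reaches $g$. Its multi-time model [2], $F(s'|s,o_g)$, equals $V_g(s)$ for $s'=g$ and vanishes otherwise. For these options, the stability condition of [1, Definition 4] reads as follows.

**Definition 1** A partition of $S$ is *$\delta$-stable* if $|V_g(s)-V_g(s')|\le\delta$ for all $g\in\Gamma$ and all $s,s'$ in a common block. The least number of blocks in such a partition is denoted $N_\delta$.

If each step has reward $-1$, then $R(s,o_g)=-(1-V_g(s))/(1-\gamma)$. A $\delta$-stable partition then also meets the reward criterion of [1], with tolerance $\delta/(1-\gamma)$.

## III. RELATED WORK

### A. State Space Partitioning

Approximately homogeneous partitions were introduced by Dean, Givan and Leach [3], and adapted to options in [1]. Later work, such as that of Abel et al. [4], bounds the value lost when state abstractions are combined with options. We know of no earlier subexponential bound on $N_\delta$, in terms of $k$ and $\delta$ alone, for planar stochastic domains.

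### B. Distance Patterns in Minor-Free Graphs

In a deterministic MDP, $V_g(s)$ is a function of the directed distance from $s$ to $g$. Chepoi, Estellon and Vaxès [5] bounded the VC dimension of balls in planar and minor-free graphs, and Le and Wulff-Nilsen [6] extended this to directed graphs.

The closest result is due to Karczmarz and Zheng [7, Theorem 2.5 and Corollary 2.9]. They show that rounded distance vectors in a $K_r$-minor-free digraph have pseudodimension at most $r-1$. For deterministic MDPs this gives $N_\delta=O((k/\delta)^{r-1})$, with a smaller exponent than ours. These proofs exchange the continuations of two intersecting shortest paths. That exchange is unavailable for random trajectories, and Theorem 8 shows that the conclusions themselves fail.

For general classes of functions, finite fat-shattering dimension yields polynomial covering numbers [8], [9], with an exponent that depends on the dimension at the given scale. In our setting Theorem 5 implies that this dimension is bounded at each scale, while Theorem 8 shows that it diverges as $\delta\to0$. An exponent independent of $\delta$ therefore needs a different argument.

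### C. Sparse Graph Techniques

The proof of Theorem 5 adapts the closure lemma of Drange et al. [10] and the neighborhood count of Gajarský et al. [11]. The Ramsey step in Theorem 3 is modeled on arguments that find scattered sets in minor-free graphs [12]. Bourneuf and Pilipczuk [13] carried related tools over to shortest path metrics. Here the length of a path is replaced by the number of subgoals that the path can tell apart.

## IV. THE SIZE OF ACTION-DEPENDENT PARTITIONS

The bound is obtained in two stages. We first show that there are few well-separated regions that tell many subgoals apart. We then show that the remaining states increase the count by only a constant factor.

Fix integers $2\le h\le t$ and a tolerance $0<\delta<1$. The following integers and unit fractions depend only on $h$ and $\delta$:

$$\varepsilon=\frac1{\lceil 9/\delta\rceil},\quad \eta=\frac{\varepsilon}{80},\quad c=2h-1,\quad m=\frac{160}{\varepsilon\eta^2},\quad M=8cm,$$

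$$J=cM,\quad q=\frac2\eta+1,\quad L=(4q^J)^c(q+1)^{2J^2}.$$

### A. Trajectories of Subgoal Options

For $i,j\in\Gamma$ write $D_{ij}=V_i-V_j$. A *walk* is a finite sequence of states in which consecutive terms are equal or adjacent in $G$. We also regard a walk as a set of states. A function *varies by at most $\eta$* on a set if its maximum and minimum there differ by at most $\eta$. Let $\ell(W,f)$ be the least number of consecutive pieces into which the walk $W$ can be cut so that $f$ varies by at most $\eta$ on each.

By Inequality 1, each $D_{ig}$ is a submartingale while the agent pursues $i$, if discounting is read as random termination. A classical inequality then limits its oscillation.

**Theorem 1 (Doob [14])** A submartingale with values in $[-1,1]$ makes, in expectation, at most $2/(b-a)$ upcrossings of an interval $[a,b]\subseteq[-1,1]$.

**Theorem 2** If $D_{ij}(x)>\alpha>0$, there is a distribution on walks $W$ from $x$ to $i$ such that $D_{ij}>\alpha/2$ on $W$, and $E\,\ell(W,D_{ig})\le 80/(\alpha\eta^2)$ for every $g\in\Gamma$.

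**Proof:** See appendix.

### B. Regions That Distinguish Many Subgoals

**Definition 2** A nonempty connected set of states is *flat* if every $D_{ij}$ varies by at most $\varepsilon/2$ on it. Two sets are *close* if some flat set meets both.

Single states are flat, so sets that are not close are disjoint.

**Definition 3** The *resolution* $\mathrm{res}(Y)$ of $Y\subseteq S$ is the least number of classes in a partition of $\Gamma$ such that $|D_{ij}|\le\varepsilon$ on $Y$ whenever $i$ and $j$ share a class. A connected set $Y$ is *rich* if $\mathrm{res}(Y)>L$.

Resolution is monotone under inclusion, and

$$\mathrm{res}(Y\cup Y')\le \mathrm{res}(Y)\,\mathrm{res}(Y'),\qquad \mathrm{res}(Z)\le 2/\varepsilon\ \text{ for flat } Z.\tag{2}$$

The first inequality follows by intersecting classes. For the second, fix $z\in Z$ and group the values $V_g(z)$ into intervals of length $\varepsilon/2$.

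**Theorem 3** If $G$ has no $K_{h,t}$ minor, a family of rich sets of which no two are close has at most $C_1k^{4h-2}$ members, where $C_1=C_1(h,t,\delta)$.

**Proof:** See appendix.

The proof sends $2h-1$ walks from each rich set to suitable subgoals. If many rich sets choose the same subgoals, their walks merge in $2h-1$ hubs. The differences $D_{ij}$ force $h$ of these hubs to be disjoint, which produces the forbidden minor.

### C. Number of Blocks

The second stage uses the sparsity of minors.

**Theorem 4 (Kostochka [15], Thomason [16])** An $n$-vertex graph with no $K_r$ minor has $O(nr\sqrt{\log r})$ edges.

**Theorem 5** If $G$ has no $K_{h,t}$ minor, then for every set of $k$ subgoals

$$N_\delta\le C\,k^{4h-2},$$

where $C=C(h,t,\delta)\le\exp\exp\big((t/\delta)^{O(1)}\big)$.

**Proof:** See appendix.

*1) Example:* Take a grid world with moves to the four neighboring cells, arbitrary walls, and arbitrary slip probabilities among those neighbors. Its transition graph is planar, so $N_\delta=O_\delta(k^{10})$. Several such floors joined by $b$ stairways embed in a surface with $b$ handles. Euler's formula then excludes $K_{3,4b+3}$, so the exponent is still 10. Crossing diagonal moves are not covered, since they can create arbitrarily large clique minors.

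### D. Partitioning Method

A partition of polynomial size is easy to compute from the option models. Scan the states, and assign each to an earlier center whose vector $(V_g)_{g\in\Gamma}$ is within $\delta/2$ in every coordinate. If there is no such center, make the state a new one. The result is $\delta$-stable. No two centers can share a block of a $\delta/2$-stable partition, so there are at most $N_{\delta/2}$ blocks.

Theorem 5 also applies when future goals are known only through a distribution.

**Theorem 6** Suppose $G$ has no $K_{h,t}$ minor. For every distribution $\mu$ on $S$ and every $0<\beta<1$, there are $O_{h,t,\delta}\big((\beta^{-1}\log(2/\beta))^{4h-2}\big)$ centers such that each state $s$ has a center $s'$ with $\mu\{g:|V_g(s)-V_g(s')|>\delta\}\le\beta$.

**Proof:** See appendix.

## V. LOWER BOUNDS

### A. Constructions in a deterministic domain

**Theorem 7** Fix $0<\delta<1$. For even $k$, some planar deterministic MDP has $N_\delta\ge k^2/4$. Every graph with a $K_{k,2^k}$ minor contains the transition graph of a deterministic MDP with $k$ subgoals and $N_\delta\ge2^k$.

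**Proof:** See appendix.

Every graph is a minor of some $K_{h,h}$. Hence, over a subgraph-closed class of transition graphs, the worst-case number of blocks is polynomial in $k$ if the class excludes a minor, and exponential otherwise.

### B. Construction in a stochastic domain

**Theorem 8** For each $h\ge3$ there is $b_h>0$ with the following property. For all $k\ge2$ and $0<\gamma<1$, some MDP with no $K_{h,h}$ minor has $k$ subgoals and states $s_I$, one for each $I\subseteq\Gamma$, such that

$$V_g(s_I)=v\quad(g\in I),\qquad V_g(s_I)\le v\big(1-b_hk^{-2/(h-2)}\big)\quad(g\notin I),$$

where $v=\gamma^2/\sqrt{h-1}$. For $h=3$ the MDP is planar.

**Proof:** See appendix.

This has three consequences.

- The sets $\{g:V_g(s)\ge v\}$, which correspond to balls, have unbounded VC dimension in planar MDPs.
- For fixed $\gamma$ and a suitable $k$ of order $\delta^{-(h-2)/2}$, we have $N_\delta\ge2^k$. Thus no bound polynomial in $k/\delta$ exists, and the constant in Theorem 5 is at least $2^{\Omega_h(\delta^{-(h-2)/2})}$ as $\delta\to0$.
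- Rounding each option separately can be exponentially wasteful. For $h=3$, $\delta<1/\sqrt2$ and $\gamma^2=\sqrt2\,\delta$, intersecting the partitions given by $\lfloor V_g/\delta\rfloor$ produces at least $2^k$ blocks. The method of Section IV-D produces $O_\delta(k^{10})$.

## VI. CONCLUSION

Optimal subgoal options in a minor-free MDP admit a stable partition whose size is polynomial in the number of subgoals, with an exponent independent of the tolerance. The excluded minor is necessary. Random transitions preserve the polynomial dependence on $k$ known for deterministic domains, but destroy the polynomial dependence on $1/\delta$.

The bounds are not tight. The best exponent for planar domains lies between 2 and 10, and the upper and lower bounds on the constant differ by an exponential. The constant proved here is too large to predict block counts in small experiments.

## APPENDIX

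**Theorem 2** If $D_{ij}(x)>\alpha>0$, some distribution on walks $W$ from $x$ to $i$ has $D_{ij}>\alpha/2$ on $W$ and $E\,\ell(W,D_{ig})\le80/(\alpha\eta^2)$ for all $g\in\Gamma$.

**Proof:** Start a chain $X_n$ at $x$. From a state other than $i$, it follows $\pi_i$ with probability $\gamma$ and otherwise moves to an extra state $\partial$. Both $i$ and $\partial$ are absorbing, and absorption occurs almost surely. Put $D_{ig}(\partial)=0$. Inequality 1, with equality for $V_i$, shows that $D_{ig}(X_n)$ is a submartingale in $[-1,1]$ for every $g$.

Cut the trajectory, up to absorption, greedily into longest pieces on which $D_{ig}$ varies by at most $\eta$. Tile $[-1,1]$ by $4/\eta$ intervals of length $\eta/2$. Each piece but the last, extended by one term, crosses one of these intervals upward or downward. Different extended pieces use different time steps. For each interval, the number of downcrossings exceeds the number of upcrossings by at most one. By Theorem 1, the expected number of pieces is at most

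$$1+\frac4\eta\Big(\frac8\eta+1\Big)\le\frac{40}{\eta^2}.$$

Let $\mathcal E$ be the event that the chain reaches $i$ with $D_{ij}>\alpha/2$ throughout. Stop the chain when it reaches $i$ or when $D_{ij}\le\alpha/2$. Optional stopping gives $\alpha\le\Pr(\mathcal E)+\alpha/2$, so $\Pr(\mathcal E)\ge\alpha/2$. The trajectory conditioned on $\mathcal E$ has the required properties. □

Theorem 3 needs two lemmas. A *change* in a word is a pair of consecutive positions carrying different letters.

**Lemma 1** Consider a list of $n>(q+1)^{2J^2}$ words of equal length over $q$ letters, each with at most $J$ changes. There are two distinct entries $u,w$ and a sublist of at least $n/(2q^J)$ words that agree with one another at every position where $u$ and $w$ differ.

**Proof:** Cut the positions greedily into longest intervals containing at most $n/(2J)$ changes, counted over all words. Each interval but the last, extended by one position, contains more than $n/(2J)$ changes. There are at most $nJ$ changes in total, so there are at most $2J^2$ intervals.

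For each word and interval, record the letter if the word is constant there, and a star otherwise. Two entries $u,w$ have the same record. They can differ only in their starred intervals, of which there are at most $J$. At most $n/2$ words have a change inside these intervals. The others are constant on each of them, so a fraction at least $q^{-J}$ of the others agree on all of them. □

**Lemma 2** For every rich set $Y$ there are subgoals $i_a,j_a$ and walks $W_a$ from $Y$ to $i_a$, for $a=1,\dots,c$, with the following properties. Here $D_a=D_{i_aj_a}$.

1. $D_a>20\eta$ on $W_a$.
2. If $a<b<b'$, then $\min(|D_b|,|D_{b'}|)\le2\eta$ at every state of $W_a$.
3. Each $W_a$ can be cut into at most $2cM$ pieces on which all of $D_1,\dots,D_c$ vary by at most $2\eta$.
4. Each $W_a$ can be cut into at most $Mk$ flat pieces.

**Proof:** Let $\Gamma_0$ be a maximal set of subgoals any two of which satisfy $\max_Y|D_{ij}|>\varepsilon/2$. Every subgoal is within $\varepsilon/2$ on $Y$ of a member of $\Gamma_0$. Hence $|\Gamma_0|\ge\mathrm{res}(Y)>L$.

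We construct the walks in order, together with sets $\Gamma_0\supseteq\Gamma_1\supseteq\cdots$ satisfying $|\Gamma_a|\ge|\Gamma_{a-1}|/(4q^J)$. Each $g\in\Gamma_a$ will receive a *code* on $W_a$. This is a word indexed by the positions of $W_a$, with letters in $\eta\mathbb Z\cap[-1,1]$ and fewer than $M$ changes, that is within $\eta$ of $D_{i_ag}$ at every position.

At stage $a$, concatenate for each $g\in\Gamma_{a-1}$ its codes on $W_1,\dots,W_{a-1}$. These words have at most $J$ changes, and $|\Gamma_{a-1}|>(q+1)^{2J^2}$ by the choice of $L$. Lemma 1 gives distinct $i_a,j_a\in\Gamma_{a-1}$ and a set $\Gamma'\subseteq\Gamma_{a-1}$ of size at least $|\Gamma_{a-1}|/(2q^J)$ with this property:

> (∗) Wherever the codes of $i_a$ and $j_a$ differ on an earlier walk, all members of $\Gamma'$ have the same letter.

At stage 1 the words are empty, and any pair will do.

Order the pair so that $D_a(y)>\varepsilon/2$ for some $y\in Y$. Draw a walk $W$ from $y$ to $i_a$ by Theorem 2 with $\alpha=\varepsilon/2$. Each $\ell_g=\ell(W,D_{i_ag})$ has mean at most $m$. By Markov's inequality, each of the following fails with probability at most $1/4$:

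$$\sum_{g\in\Gamma}\ell_g\le4mk,\qquad \sum_{g\in\Gamma'}\ell_g\le4m|\Gamma'|,\qquad \sum_{b\le a}(\ell_{i_b}+\ell_{j_b})\le M.\tag{3}$$

Let $W_a$ be a walk satisfying all three, and put $\Gamma_a=\{g\in\Gamma':\ell_g\le M\}$. Since $M\ge 8m$, this set contains at least half of $\Gamma'$. For $g\in\Gamma_a$, define the code on each of its $\ell_g$ pieces by rounding the midpoint of the range of $D_{i_ag}$ to the nearest multiple of $\eta$. This completes stage $a$.

Property 1 holds because $\varepsilon/4=20\eta$. For the others we use the identity $D_{gg'}=D_{i_ag'}-D_{i_ag}$.

Fix a position of $W_a$, and let $a<b<b'$. If the codes of $i_b$ and $j_b$ agree there, then $|D_b|\le2\eta$. Otherwise (∗) at stage $b$ shows that the codes of $i_{b'},j_{b'}\in\Gamma_b$ agree there, so $|D_{b'}|\le2\eta$. This proves property 2.

Each of the $2c$ chosen subgoals has $\ell_g\le M$ on $W_a$. For indices $b\le a$ this follows from (3), and for $b>a$ from $i_b,j_b\in\Gamma_a$. Superimposing their cuts gives property 3. Superimposing the cuts of all subgoals gives at most $4mk\le Mk$ pieces. These are flat because $2\eta\le\varepsilon/2$, which proves property 4. □

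**Theorem 3** If $G$ has no $K_{h,t}$ minor, a family of rich sets of which no two are close has at most $C_1k^{4h-2}$ members.

**Proof:** Put $p=2^{(2c^2M)^2}$ and $n^*=p^{p(t+2)}$. By Ramsey's theorem, every $p$-coloring of the pairs of an $n^*$-element set has a monochromatic subset of size $t+2$. Put $C_1=3cMn^*$, and suppose the family has more than $C_1k^{2c}$ members. Note that $2c=4h-2$.

*Selecting the sets.* Apply Lemma 2 to every member. There are at most $k^{2c-1}$ tuples $(i_1,i_2,j_2,\dots,i_c,j_c)$, so more than $3cMn^*k$ members share one. Keep only these. They have the same endpoints $i_1,\dots,i_c$ and the same functions $D_2,\dots,D_c$.

A flat set meets at most one member. By property 4, the walks of one member therefore meet at most $cMk$ members. Join two members if a walk of one meets the other. This graph has average degree at most $2cMk$, so it has an independent set of size $n^*$. Keep that set, and order it arbitrarily.

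Cut every walk as in property 3. By repeating final states, we may assume that each walk has exactly $2cM$ pieces. Let $Z_n(a,r)$ be piece $r$ of walk $a$ of member $n$. Color each pair $n<n'$ by the set

$$\{((a,r),(a',r')):Z_n(a,r)\cap Z_{n'}(a',r')\ne\emptyset\}.$$

There are at most $p$ colors. Pass to a monochromatic subfamily, and renumber it in order as $Y_0,\dots,Y_{t+1}$.

*Forming the hubs.* Call an index $(a,r)$ *shared* if it occurs in either coordinate of an element of the common color. If it is not shared, $Z_n(a,r)$ avoids the walks of all other members of the subfamily. If it is shared, a single piece belonging to member $0$ or member $t+1$ meets $Z_n(a,r)$ for all $1\le n\le t$.

The last index of walk $a$ is shared, since all the corresponding pieces contain $i_a$. Let $(a,r_a)$ be the first shared index of walk $a$. Choose a piece $X_a$ of member $0$ or $t+1$ that meets $Z_n(a,r_a)$ for all $1\le n\le t$, and define the hub

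$$H_a=X_a\cup\bigcup_{n=1}^tZ_n(a,r_a).$$

Each of $D_2,\dots,D_c$ varies by at most $6\eta$ on $H_a$.

We claim that no hub meets two others. Otherwise, let $a<b<b'$ be the indices of the three hubs involved. Both $D_b$ and $D_{b'}$ vary by at most $18\eta$ on their union. By property 1, each exceeds $20\eta$ somewhere on the union, and so exceeds $2\eta$ everywhere on it. But the union contains $Z_1(a,r_a)$, contrary to property 2.

The intersection graph of the $2h-1$ hubs thus has maximum degree at most one. Choose $h$ pairwise disjoint hubs.

*Building the minor.* For $1\le n\le t$, let

$$Y_n^+=Y_n\cup\bigcup_{a=1}^c\ \bigcup_{r<r_a}Z_n(a,r).$$

This set is connected. By independence and the choice of $r_a$, it avoids $Y_{n'}$ and all walks of member $n'$, for every $n'\ne n$ in $\{0,\dots,t+1\}$. In particular, the sets $Y_n^+$ are pairwise disjoint and avoid every $X_a$.

For each chosen hub $H_a$ and each $1\le n\le t$, take a shortest path from $Y_n^+$ to $X_a$ inside the connected set $Y_n^+\cup Z_n(a,r_a)$. Add all its states except the first to $X_a$. The added states lie in $Z_n(a,r_a)\setminus Y_n^+$, and hence in none of $Y_1^+,\dots,Y_t^+$.

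Each of the $h$ enlarged sets is connected, lies in its own hub, avoids every $Y_n^+$, and is adjacent to every $Y_n^+$. Contracting these sets and the sets $Y_n^+$ gives a $K_{h,t}$ minor, a contradiction. □

**Theorem 5** If $G$ has no $K_{h,t}$ minor, then $N_\delta\le Ck^{4h-2}$ with $C\le\exp\exp((t/\delta)^{O(1)})$.

**Proof:** The graph $G$ has no $K_{h+t}$ minor. By Theorem 4 there is an integer $d\ge1$, polynomial in $t$, such that every $n$-vertex minor of $G$ has at most $dn$ edges. Put $\Lambda=4L/\varepsilon^2$.

*Choosing anchors.* Among the rich sets of resolution at most $2L/\varepsilon$, take a maximal family of which no two are close. Add a singleton for each subgoal not yet covered. Call these disjoint connected sets *anchors*. Each has resolution at most $\Lambda$. By Theorem 3, their number $n_0$ is at most $C_1k^{4h-2}+k$.

We claim:

> (∗∗) If $D_{ij}(x)>4\varepsilon$, there is a walk from $x$ to an anchor that has resolution at most $\Lambda$ and satisfies $D_{ij}>\varepsilon$ throughout.

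Theorem 2 gives a walk from $x$ to $i$ on which $D_{ij}>2\varepsilon$. If its resolution is at most $L$, we are done. Otherwise let $W$ be its shortest rich prefix. By (2), $\mathrm{res}(W)\le2L/\varepsilon$. By maximality of the family, some flat set $Z$ meets both $W$ and an anchor. The connected set $W\cup Z$ has resolution at most $\Lambda$, and $D_{ij}>3\varepsilon/2$ on it. This proves (∗∗).

*Closing the family.* Say that $x$ *sees* an anchor *at cost* $\lambda$ if some walk from $x$ of resolution at most $\lambda$ has its last term in that anchor and no earlier term in any anchor. A state inside an anchor sees only that anchor.

While some state sees $2d$ anchors at cost $\Lambda^3$, take $2d$ corresponding walks, delete their last terms, and declare their union a new anchor. It is connected, is disjoint from the earlier anchors, and is adjacent to at least $2d$ of them. Its resolution is at most $\Lambda^{6d}$.

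After $n_1$ additions, contracting the anchors gives a minor with $n_0+n_1$ vertices and at least $2dn_1$ edges. Hence $n_1\le n_0$. The process therefore ends with $n\le2n_0$ anchors, and every state then sees fewer than $2d$ anchors at cost $\Lambda^3$.

Let $\mathcal A(x)$ be the set of anchors that $x$ now sees at cost $\Lambda$, and let $U(x)$ be their union. Then $\mathrm{res}(U(x))\le Q:=\Lambda^{12d^2}$. Stopping the walk in (∗∗) at its first anchor, and treating $(j,i)$ in the same way, gives

$$|D_{ij}|\le\varepsilon\text{ on }U(x)\quad\Longrightarrow\quad|D_{ij}(x)|\le4\varepsilon.\tag{4}$$

*Counting the sets $\mathcal A(x)$.* At most $n+1$ of these sets have fewer than two elements. For each other set that occurs, choose one state $x$ realizing it. Choose one witnessing walk to each anchor of $\mathcal A(x)$, and let $T_x$ be their union with the last terms deleted. This set is connected and avoids all anchors.

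Suppose $T_x$ meets $T_{x'}$. From $x$ one can walk to the meeting point, back to $x'$, and on to any anchor of $\mathcal A(x')$. This uses parts of three walks of resolution at most $\Lambda$, so $x$ sees all of $\mathcal A(x')$ at cost $\Lambda^3$. Given $x$, there are thus fewer than $4^d$ possibilities for $\mathcal A(x')$, and hence for $x'$. We can therefore greedily retain a fraction at least $4^{-d}$ of the chosen states so that their sets $T_x$ are pairwise disjoint.

Start with the edgeless graph $H$ on the anchors, and examine the retained states in turn. Whenever $\mathcal A(x)$ contains two anchors not yet adjacent in $H$, join one such pair. Each new edge is realized through its own set $T_x$, so $H$ is a minor of $G$. At most $dn$ states therefore add an edge.

For every other retained state, $\mathcal A(x)$ is a clique of the final graph $H$. Every subgraph of $H$ has a vertex of degree at most $2d$, so $H$ has at most $4^dn$ nonempty cliques. Altogether, the number of distinct sets $\mathcal A(x)$ is at most

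$$1+n+4^d(d+4^d)n\le4\cdot16^dn_0.$$

*Forming the blocks.* For each set $\mathcal A(x)$, fix a partition of $\Gamma$ witnessing $\mathrm{res}(U(x))\le Q$, and fix one representative subgoal in each class. Divide $[0,1]$ into $1/\varepsilon$ intervals of length $\varepsilon$. Place $x$ and $x'$ in the same block if $\mathcal A(x)=\mathcal A(x')$ and, for each representative $j$, the values $V_j(x)$ and $V_j(x')$ lie in the same interval.

For such $x,x'$ and any subgoal $g$ with representative $j$, (4) gives

$$|V_g(x)-V_g(x')|\le|D_{gj}(x)|+|V_j(x)-V_j(x')|+|D_{gj}(x')|\le9\varepsilon\le\delta.$$

The partition is thus $\delta$-stable, and

$$N_\delta\le4\cdot16^d\,\varepsilon^{-Q}\,(C_1+1)\,k^{4h-2}.$$

The numbers $c,M,J,q,d$ are polynomial in $t/\delta$. Hence $L$, $Q$ and $p$ are at most exponential in such a polynomial, and $\varepsilon^{-Q}$ and $C_1$ are at most doubly exponential. □

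**Theorem 6** If $G$ has no $K_{h,t}$ minor, then $O_{h,t,\delta}((\beta^{-1}\log(2/\beta))^{4h-2})$ centers approximate every state within $\delta$, outside a set of goals of $\mu$-measure at most $\beta$.

**Proof:** Take a maximal set of states any two of which differ by more than $\delta$ on a set of goals of measure greater than $\beta$. By maximality, these states serve as centers. Suppose there are $N\ge2$ of them, and sample $\lceil2\beta^{-1}\ln N\rceil$ goals independently from $\mu$. For a given pair of centers, the probability that no sampled goal separates them by more than $\delta$ is less than $N^{-2}$. Some sample therefore separates all pairs. Theorem 5 gives $N\le C\lceil2\beta^{-1}\ln N\rceil^{4h-2}$, and solving for $N$ proves the claim. □

**Theorem 7** Planar deterministic MDPs can require $k^2/4$ blocks, and a $K_{k,2^k}$ minor allows a deterministic MDP that requires $2^k$ blocks.

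**Proof:** Give every state an action that stays in place, and choose $\gamma$ with $\gamma^{|S|}>\delta$. In a deterministic MDP, $V_g(s)$ then exceeds $\delta$ if $g$ is reachable from $s$, and is zero otherwise. States with different sets of reachable subgoals must lie in different blocks.

For $k=2n$, take states $(a,b)$ with $1\le a,b\le n$, and moves that increase one coordinate by one. Attach an absorbing subgoal to each $(a,n)$ and another to each $(n,b)$. The graph is planar. From $(a,b)$, the reachable subgoals are those of the first kind with index at least $a$, and those of the second kind with index at least $b$. These $n^2$ sets are distinct.

For the second claim, index the disjoint connected sets representing the minor as $B_g$ for $1\le g\le k$, and $B'_I$ for $I\subseteq\{1,\dots,k\}$. Direct a spanning tree of each $B_g$ toward a root, which serves as subgoal $g$. Direct a spanning tree of each $B'_I$ away from a root. Allow a move along an edge from $B'_I$ to $B_g$ exactly when $g\in I$. The root of $B'_I$ then reaches exactly the subgoals in $I$. □

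**Theorem 8** For $h\ge3$, some MDP with no $K_{h,h}$ minor, planar if $h=3$, has $V_g(s_I)=v$ for $g\in I$ and $V_g(s_I)\le v(1-b_hk^{-2/(h-2)})$ for $g\notin I$.

**Proof:** The nonnegative part of the unit sphere in $\mathbb R^{h-1}$ has dimension $h-2$. For a suitable $0<b_h\le1$, it therefore contains $k$ points $z(g)$ with pairwise squared distances at least $2b_hk^{-2/(h-2)}$. Distinct points then satisfy

$$\langle z(g),z(g')\rangle\le1-b_hk^{-2/(h-2)}.$$

The MDP has $k$ absorbing subgoals, intermediate states $u_1,\dots,u_{h-1}$, and the states $s_I$. Each $u_r$ and each $s_I$ has its own absorbing trap, which receives all probability not assigned below.

- At $u_r$ there is an action for each $g$. It moves to $g$ with probability $z_r(g)$.
- At $s_I$ there is an action for each $g'\in I$. It moves to $u_r$ with probability $z_r(g')/\sqrt{h-1}$. These probabilities sum to at most one by the Cauchy–Schwarz inequality.
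- The state $s_\emptyset$ moves to its trap.

Then $V_g(u_r)=\gamma z_r(g)$ and $V_g(s_\emptyset)=0$. For nonempty $I$,

$$V_g(s_I)=v\max_{g'\in I}\langle z(g),z(g')\rangle,$$

which gives the stated values.

The transition graph is a subgraph of some $K_{h-1,n}$ with leaves attached. It has treewidth at most $h-1$, whereas $K_{h,h}$ has treewidth $h$, so it has no $K_{h,h}$ minor. For $h=3$ it is planar. □

## REFERENCES

[1] M. Asadi and M. Huber, "Learning state and action hierarchies for reinforcement learning using autonomous subgoal discovery and action-dependent state space partitioning," Tech. Rep. CSE-2005-12, University of Texas at Arlington, 2005.

[2] R. S. Sutton, D. Precup, and S. Singh, "Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning," *Artificial Intelligence*, vol. 112, 1999.

[3] T. Dean, R. Givan, and S. Leach, "Model reduction techniques for computing approximately optimal solutions for Markov decision processes," in *Proc. UAI*, 1997.

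[4] D. Abel, N. Umbanhowar, K. Khetarpal, D. Arumugam, D. Precup, and M. Littman, "Value preserving state-action abstractions," in *Proc. AISTATS*, 2020.

[5] V. Chepoi, B. Estellon, and Y. Vaxès, "Covering planar graphs with a fixed number of balls," *Discrete & Computational Geometry*, vol. 37, 2007.

[6] H. Le and C. Wulff-Nilsen, "VC set systems in minor-free (di)graphs and applications," in *Proc. SODA*, 2024.

[7] A. Karczmarz and D. W. Zheng, "Subquadratic algorithms in minor-free digraphs: (weighted) distance oracles, decremental reachability, and more," arXiv:2410.12003, 2024.

[8] S. Hanneke, A. Kontorovich, and M. Sadigurschi, "Sample compression for real-valued learners," arXiv:1805.08254, 2018.

[9] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine, "Scale-sensitive shattering: Learnability and evaluability at optimal scale," arXiv:2605.13684, 2026.

[10] P. G. Drange et al., "Kernelization and sparseness: The case of dominating set," arXiv:1411.4575, 2014.

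[11] J. Gajarský et al., "Kernelization using structural parameters on sparse graph classes," *Journal of Computer and System Sciences*, vol. 84, 2017.

[12] A. Atserias, A. Dawar, and P. G. Kolaitis, "On preservation under homomorphisms and unions of conjunctive queries," *Journal of the ACM*, vol. 53, 2006.

[13] R. Bourneuf and M. Pilipczuk, "Bounding ε-scatter dimension via metric sparsity," arXiv:2410.10191, 2024.

[14] J. L. Doob, *Stochastic Processes*. Wiley, 1953.

[15] A. V. Kostochka, "Lower bound of the Hadwiger number of graphs by their average degree," *Combinatorica*, vol. 4, 1984.

[16] A. Thomason, "An extremal function for contractions of graphs," *Mathematical Proceedings of the Cambridge Philosophical Society*, vol. 95, 1984.
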